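\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\bC}{\mathbf{c}}
\newcommand{\vbC}{\widehat{\mathbf{c}}}
\newcommand{\ar}{\leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\mi}[1]{\mathit{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\title{Intensional Functions and the Price of Loose Coupling in\\
Answer Set Programming Modulo Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer Set Programming Modulo Theories (ASPMT) lets rules define the values
of numeric functions. In loosely coupled languages, such as that of
{\sc clingcon}, rules see numbers only through the truth values of
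constraints. We determine how many linear constraints a loosely coupled
program needs in order to reproduce the stable models of an ASPMT sentence
over linear arithmetic. We consider sentences with $n$ numeric constants, no
uninterpreted symbols of positive arity, and a fixed bound on the quantifier
depth and on the total magnitude of the numerals in each comparison. For tight
sentences the worst case is $\Theta(n\log n)$. Without tightness it is
$\Theta(n^2\log n)$ over the reals and $2^{\Theta(n)}$ over the integers. The
polynomial bounds are attained by polynomial-time translations, which use
disjunctive rules in the non-tight case and need a single call to the
constraint solver. The lower bounds are unconditional, and allow any number of
rules and auxiliary symbols.
\end{abstract}

\section{Introduction}

An answer set solver can avoid enumerating the values of a numeric fluent by
leaving them to a solver for arithmetic. Two kinds of languages have been
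built on this idea.

In the first kind the two solvers are loosely
coupled~\cite{gebser09,balduccini09,liu12}. A program mentions finitely many
constraints, and its rules depend on the numbers only through the truth values
of these constraints. The second kind is Answer Set Programming Modulo
Theories (ASPMT), introduced by Bartholomew and Lee~\cite{bl13}. Here numeric
functions can be intensional. To see whether a model is stable one has to ask
whether they could have taken other values, so arithmetic enters the stability
test itself.

Bartholomew and Lee showed that clingcon programs and ASP(LC) programs are
special cases of ASPMT that lack intensional functions, and that completion
turns tight ASPMT sentences into SMT instances. This leaves open how much the
closer integration adds. If a loosely coupled program may use auxiliary
symbols, can it reproduce the stable models of an ASPMT sentence, numeric
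values included? How much arithmetic does it need? The answer is not evident
even for tight sentences. Their completions still quantify over the value
domain, and grounding one rule with four index variables can produce about
$n^4$ constraints on $n$ numbers.

We answer these questions for linear arithmetic. We work with the sentences
that remain when a fixed set of rules is grounded over its finite sorts: the
uninterpreted symbols have no arguments, and the quantifier depth and the
total magnitude of the numerals in each comparison are bounded. For $n$
numeric constants, the worst-case number of constraints is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & reals & integers\\ \hline
tight sentences & $\Theta(n\log n)$ & $\Theta(n\log n)$\\
all sentences & $\Theta(n^2\log n)$ & $2^{\Theta(n)}$\\ \hline
\end{tabular}
\end{center}
We also obtain the bounds between the two rows. Suppose that at most $k$
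intensional constants occur otherwise than in plain equations $f=t$, where $t$
has no intensional constants. Then the worst case is
$\Theta((k+1)\,n\log n)$ over the reals, and the integers add a term
$2^{\Theta(k)}n$.

Thus over the reals intensional functions can be compiled away, and we do so
in polynomial time, using disjunctive rules. Over the integers a single
positive loop can force exponentially many constraints, whatever the rules of
the target program are. For tight sentences the arithmetic part can be made
nearly linear, however many variables the original rules have. All these
bounds count constraints. We do not claim that the propositional part is
smaller than an ordinary grounding.

Section~\ref{sec:prelim} recalls the two languages. In Section~\ref{sec:signs}
we reduce stability to the signs of certain linear forms, and show that rough
knowledge of $n+1$ of these forms fixes the signs of all of them.
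Section~\ref{sec:upper} gives the translation, and Section~\ref{sec:lower} the
lower bounds. Earlier work is discussed in Section~\ref{sec:comparison}.

\section{ASPMT and Clingcon Programs}\label{sec:prelim}

\subsection{Review: ASPMT over Linear Arithmetic}

The value domain $D$ is $\R$ or $\Z$. A signature consists of propositional
constants and {\em numeric constants} $f_1,\dots,f_n$ ($n\ge2$), which are
object constants with values in $D$. Variables range over $D$. A
{\em comparison} relates two linear expressions with integer coefficients by
$=$, $<$, $\le$, $>$ or $\ge$. Formulas are built from propositional
constants, comparisons and $\bot$ using $\land,\lor,\rar,\forall,\exists$. We
write $\neg G$ for $G\rar\bot$, and $\{G\}$ for $G\lor\neg G$. The size $|F|$
of a sentence includes its signature. Logarithms are binary.

An interpretation is a pair $\langle x,X\rangle$, where $X$ is the set of true
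propositional constants and $x=(x_0,\dots,x_n)$ is a {\em valuation}: $x_i$ is
the value of $f_i$ for $i\ge1$, and $x_0=1$. We put $d=n+1$.

Let $\bC$ be a list of constants, called {\em intensional}, and let $\vbC$ be
a matching list of variables. The {\em stable models} of a sentence
$F$~\cite{bl12,bl13} are the models of
\[
 \sm[F;\bC]\ =\ F\land\neg\exists\vbC\,(\vbC<\bC\land F^*(\vbC)).
\]
Here $\vbC<\bC$ says that the two lists differ and that each propositional
member of $\vbC$ implies its counterpart in $\bC$. For atomic $A$, the formula
$A^*$ is $A(\vbC)\land A(\bC)$. The operation $^*$ commutes with
$\land,\lor,\forall,\exists$, and $(G\rar H)^*$ is
$(G^*\rar H^*)\land(G\rar H)$. We regard $\bC$ as given together with $F$.

A sentence in {\em Clark normal form} has one conjunct $G\rar p$ for each
intensional propositional constant $p$, one conjunct $\forall y\,(G\rar f=y)$
for each intensional numeric constant $f$, and any number of conjuncts
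$\neg G$. Its {\em t-dependency graph} has an edge from $p$, or from $f$, to
each intensional constant that occurs in the corresponding $G$ outside all
antecedents of implications. We call the sentence {\em tight} if it is in
Clark normal form and this graph is acyclic. The {\em completion} replaces the
main implication by an equivalence in the conjuncts of the first two kinds.
The stable models of a tight sentence are exactly the models of its completion
(\cite[Theorem~2]{bl13}; the version with conjuncts $\neg G$ is
\cite[Theorem~1]{bl14}).

An intensional numeric constant $f$ is {\em plain} if every comparison that
contains it has the form $f=t$ with no intensional constant in $t$. Otherwise
it is {\em non-plain}. A sentence without non-plain constants is called plain.

\begin{example}\label{ex:1}
Two containers share a given total of water. Their levels are equal by
default, but the right one can be drained into the left:
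\[
 \mi{Left}+\mi{Right}=\mi{Total},\qquad
 \{\mi{Left}=\mi{Right}\},\qquad
 \mi{Drain}\rar\mi{Right}=0 .
\]
The intensional constants are $\mi{Left}$ and $\mi{Right}$, and both are
non-plain. A model in which $\mi{Drain}$ is false is stable iff the levels are
equal. Neither of the first two formulas determines a level; together they
determine both.
\end{example}

The {\em weight} of a comparison is the sum of the absolute values of its
coefficients and constant terms. A formula is {\em $K$-bounded} if its
quantifier depth and the weights of its comparisons are at most $K$. Such
sentences arise when the variables of finite sorts are grounded and terms like
$\mi{Level}(3)$ are treated as constants. This presupposes that no
uninterpreted symbol has an argument of sort $D$, as in~\cite{bl14}, and that
elements of the finite sorts are not used as numerals in comparisons. Then $K$
depends on the rules but not on the sizes of the sorts. From now on $K\ge4$ is
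fixed. Constants hidden in asymptotic notation, and degrees of polynomials, may
depend on it.

\subsection{Representing Stable Models by Clingcon Programs}

A {\em constraint} is a variable-free comparison of any weight. A
{\em clingcon program} $\Pi$ is a finite set of rules
$p_1\lor\dots\lor p_l\ar\mi{Body}$, where the $p_i$ are propositional
constants and $\mi{Body}$ is a list of propositional constants and
constraints, each possibly preceded by {\it not}. Its {\em answer sets} are
its stable models when exactly the propositional constants are intensional.
For nondisjunctive programs ($l\le1$) this is the usual semantics,
by~\cite[Theorem~3]{bl13}. As in that paper, we use the name for real as well
as integer constraints.

We say that $\Pi$ {\em represents} $F$ if the stable models of $F$ are exactly
the restrictions of the answer sets of $\Pi$ to the signature of $F$. So $\Pi$
may have auxiliary constants of both kinds. We count its distinct constraints.

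A clingcon program is {\em one-way} if it consists of a propositional program
$P$ and of one rule
\begin{equation}\label{switch}
 \bot\ar\mi{on}_C,\ \no C
\end{equation}
for each constraint $C$, and if for every answer set of $P$ the constraints
$C$ with $\mi{on}_C$ true have a common solution. To solve such a program one
runs an answer set solver on $P$ and then calls a constraint solver once. That
call cannot fail.

\section{Stability in terms of Signs}\label{sec:signs}

We use two facts about linear systems.
\begin{itemize}
\item[(L1)] If a rational system of equations and strict or non-strict
inequalities is solvable over $D$, then it has a rational solution in $D$
whose bit length is polynomial in that of the system. Over $\R$, solvability
can be decided in polynomial time~\cite{schrijver86}.
\item[(L2)] Let $A$ be an integer matrix with $k$ columns whose
subdeterminants are at most $\delta$ in absolute value. If $Av\le b$ has an
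integer solution, then every real solution is within $k\delta$ of an integer
solution in the maximum norm~\cite{cook86}.
\end{itemize}

\subsection{Value Variables}

A {\em form} is a homogeneous linear function, and its weight is the sum of
the absolute values of its coefficients. The {\em $W$-type} of a tuple
$z=(1,z_1,\dots,z_m)$ lists the signs at $z$ of all integer forms of weight at
most $W$. If $D=\Z$, it also lists the residues of the $z_i$ modulo $W!$. The
next lemma is the usual argument for quantifier elimination. What matters here
is that $W$ does not depend on the length of the tuple.

\begin{lemma}\label{lem:qe}
There is a number $W$, depending only on $K$, such that the truth value of a
$K$-bounded formula is determined by the values of its propositional symbols
and the $W$-type of the values of its numeric constants and free variables.
For rational values it can be computed in polynomial time.
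\end{lemma}

\begin{proof}
We use induction on the quantifier depth, starting from $W=K$. Suppose that
$W$ suffices for $G(z,y)$, and let $M=W!$. A form of weight at most $W$ that
contains $y$ is a nonzero multiple of $My-g(z)$ for an integer form $g$ of
weight at most $MW$. Hence the $W$-type of $(z,y)$ is determined by the
$W$-type of $z$, the position of $My$ among the numbers $g(z)$ and, over $\Z$,
the residue of $My$ modulo $M^2$.

Over $\R$, the possible positions depend only on the order of the numbers
$g(z)$. Over $\Z$, the possible pairs of a position and a residue depend in
addition on the residues of these numbers modulo $M^2$ and on those of their
differences that are at most $M^2$, since a longer interval contains every
residue. So $2MW+M^2$ suffices for $\exists yG$ and for $\forall yG$.

To evaluate the quantifier over $\R$, it is enough to try for $My$ the values
$g(z)\pm1$ and $(g(z)+g'(z))/2$. Over $\Z$, it is enough to try the multiples
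of $M$ within $M^2$ of some $g(z)$. There are polynomially many such values,
and the depth is bounded.
\end{proof}

Fix this $W$, and let $M=W!$. Fix also $k$ with $0\le k\le n$. For a valuation
$x$, let $T(x)$ be the set of the $W$-types of the tuples $(x,u)$ with
$u\in D^k$.

\begin{lemma}\label{lem:types}
Let $F$ be a $K$-bounded sentence with at most $k$ non-plain constants.
Whether $\langle x,X\rangle$ is a stable model of $F$ depends only on $X$ and
$T(x)$. For rational $x$ this question is in coNP.
\end{lemma}

\begin{proof}
If $f$ is plain, then $(f=t)^*$ is equivalent to $\widehat f=f\land f=t$.
After this rewriting, $\widehat f$ occurs in $\vbC<\bC\land F^*$ only in the
equation $\widehat f=f$. That equation can be made true or false at will, so
we replace it by a propositional variable. Thus $\sm[F;\bC]$ is equivalent to
\[
 F\land\neg\exists\mathbf q\,u\ F'(\mathbf q,u),
\]
where $\mathbf q$ is propositional, $u$ ranges over $D^k$, and $F'$ is a
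$K$-bounded formula of polynomial size. As $T(x)$ determines the $W$-type of
$x$, the first claim follows from Lemma~\ref{lem:qe}.

For given $x$, the tuples $u$ for which $(x,u)$ has a given $W$-type are
described by a linear system of polynomial size, with additional integer
unknowns for the congruences. By (L1), a counterexample to stability can
therefore be chosen short. It can be checked by Lemma~\ref{lem:qe}.
\end{proof}

\subsection{Intensional Functions}

Let $H$ be the set of integer forms in $(x,u)$ of weight at most $W$. Put
$V=0$ if $D=\R$, and $V=1+k(MW)^{k+1}$ if $D=\Z$. A {\em frame} $B$ consists
of forms $h_1,\dots,h_k\in H$ whose $u$-parts are linearly independent, and
integers $s_1,\dots,s_k$ of absolute value at most $V$. The system
\begin{equation}\label{frame}
 h_i(x,u)=s_ix_0\qquad(i=1,\dots,k)
\end{equation}
has a unique real solution $u_B(x)$, which is linear in $x$. The absolute
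value $\delta_B$ of its determinant is at most $W^k$, and $\delta_Bu_B$ has
integer coefficients. Let $\cG$ be the set of the forms
\[
 x\mapsto h(x,u_B(x))\qquad(h\in H,\ B\text{ a frame}).
\]
This set is finite, is closed under negation, and contains the coordinates
$x_0,\dots,x_n$. Each member has a {\em name} $(h,B)$ of length polynomial in
$n$. If $k=0$, the only frame is the empty one, and $\cG=H$.

\medskip\noindent{\bf Example~\ref{ex:1} continued}\ \
{\sl Let $u_1,u_2$ stand for alternative values of $\mi{Left}$ and
$\mi{Right}$. The forms $u_1+u_2-\mi{Total}$ and $u_1-u_2$, with $s_1=s_2=0$,
make up a frame. With $h=u_1-\mi{Left}$ we get the member
$\mi{Total}/2-\mi{Left}$ of $\cG$. A model in which $\mi{Drain}$ is false is
stable iff this form vanishes.}

\begin{lemma}\label{lem:signs}
Let $x,x'$ be valuations at which every member of $\cG$ has the same sign. If
$D=\Z$, assume also that $x\equiv x'\pmod m$ for all $1\le m\le MW^k$. Then
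$T(x)=T(x')$.
\end{lemma}

\begin{proof}
This is clear for $k=0$. Let $k\ge1$ and $u^\circ\in D^k$. By symmetry it is
enough to find $u'\in D^k$ such that $(x',u')$ has the $W$-type of
$(x,u^\circ)$.

Let $D=\R$. Consider the polyhedron of all $u$ such that, for each $h\in H$,
the number $h(x,u)$ is zero or has the sign of $h(x,u^\circ)$. It contains no
line, because $H$ contains the coordinates of $u$. Hence
\[
 u^\circ=\sum_B\theta_B\,u_B(x)+v,
\]
where the sum is a convex combination of vertices and $v$ lies in the
recession cone. For $h\in H$ we get
\[
 h(x,u^\circ)=\sum_B\theta_B\,h(x,u_B(x))+h(0,v),
\]
and no two terms on the right have opposite signs. Replacing $x$ by $x'$
preserves the sign of each term, and hence the sign of the sum. So
$u'=\sum_B\theta_Bu_B(x')+v$ is as required.

Let $D=\Z$. For each $h\in H$ impose $h(x,u)\ge1$, $h(x,u)=0$ or
$h(x,u)\le-1$, according to the sign of $h(x,u^\circ)$. Again the real
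solutions form a nonempty polyhedron without lines. At a vertex $u^*$, some
forms $h_1,\dots,h_k\in H$ with independent $u$-parts take values in
$\{-1,0,1\}$. Substitute $u=u^\circ+Mv$. The resulting system in $v$ has the
integer solution $0$, and its rows have weight at most $MW$, so its
subdeterminants are at most $(MW)^k$ in absolute value. By (L2) there is a
solution $u\in u^\circ+M\Z^k$ with
\[
 |h_i(x,u)-h_i(x,u^*)|\le MW\cdot k(MW)^k\qquad(i=1,\dots,k).
\]
Then $|h_i(x,u)|\le V$, so $u=u_B(x)$ for a frame $B$. Moreover, $(x,u)$ has
the $W$-type of $(x,u^\circ)$. Put $u'=u_B(x')$. Since $x'\equiv x$ modulo
$M\delta_B$, we have $u'-u\in M\Z^k$. By the assumption on $\cG$, each $h\in H$
has the same sign at $(x',u')$ as at $(x,u)$.
\end{proof}

\subsection{Boxes}

The set $\cG$ can be exponentially large. We now show that its signs are fixed
by $d$ of its members and $O(\log n)$ bits about each of them.

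The coefficients of the members of $\cG$ are rationals of bit length
polynomial in $n$. By Cramer's rule we can fix $\Delta=2^{n^{O(1)}}$ such
that, whenever a member of $\cG$ is expressed in a basis taken from $\cG$, the
absolute value of each nonzero coefficient lies in $[1/\Delta,\Delta]$. Let
\[
 b=\lceil\log(8d^2)\rceil,\qquad E=\lceil\log(8d\Delta^2)\rceil .
\]
Both $b$ and $\log E$ are $O(\log n)$. A {\em range} is either the interval
$[2^E,\infty)$ or an interval
\[
 [\mu2^{e-b},\,(\mu+1)2^{e-b}]\qquad
 (\mu,e\in\Z,\ \ 2^b\le\mu<2^{b+1},\ \ 0\le e<E).
\]
The union of the ranges is $[1,\infty)$.

A {\em box} is specified by names of forms $g_1,\dots,g_d\in\cG$, a number
$r\in\{1,\dots,d\}$ and ranges $R_1,\dots,R_{r-1}$. It is the set of all
$y\in\R^d$ such that
\[
 g_i(y)>0\ \ (i\le r),\qquad
 \frac{g_i(y)}{g_{i+1}(y)}\in R_i\ \ (i<r),\qquad
 g_i(y)=0\ \ (i>r).
\]
These conditions amount to a homogeneous linear system of size polynomial in
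$n$. A box is {\em uniform} if each member of $\cG$ has constant sign on it.

\begin{lemma}\label{lem:box}
Every valuation lies in a uniform box.
\end{lemma}

\begin{proof}
Let $x$ be a valuation. Among the members of $\cG$ that vanish at $x$, choose
a maximal linearly independent family $g_{r+1},\dots,g_d$. Here $r\ge1$
because $x\ne0$. The family can be completed to a basis by members
$g_1,\dots,g_r$ of $\cG$ that are positive at $x$. Choose them so as to
maximize
\[
 \frac{|\det(g_1,\dots,g_d)|}{g_1(x)\cdots g_r(x)},
\]
and number them so that $g_1(x)\ge\dots\ge g_r(x)$. Let $R_i$ be a range
containing $g_i(x)/g_{i+1}(x)$. The resulting box contains $x$.

Let $y$ lie in this box, and let $g=\sum_i\lambda_ig_i$ belong to $\cG$. If
$g(x)=0$, then $g$ is a combination of $g_{r+1},\dots,g_d$, so $g(y)=0$.
Suppose that $g(x)\ne0$. Exchanging $g_i$ for $\pm g$ multiplies the absolute
value of the determinant by $|\lambda_i|$. By maximality,
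\begin{equation}\label{nocancel}
 |\lambda_i|\,g_i(x)\le|g(x)|\qquad(i\le r).
\end{equation}
Let $j$ be the least index with $\lambda_j\ne0$; then $j\le r$. Put
$\rho_i=g_i/g_j$ for $j\le i\le r$, and $\gamma=g(x)/g_j(x)$. On the box we
have $g/g_j=\sum_{i=j}^r\lambda_i\rho_i$. By~\eqref{nocancel},
\[
 |\lambda_i|\,\rho_i(x)\le|\gamma|
 \qquad\text{and}\qquad
 |\gamma|\ge|\lambda_j|\ge1/\Delta .
\]
We estimate how each term changes from $x$ to $y$.
\begin{itemize}
\item If $R_j,\dots,R_{i-1}$ are all bounded, then $\rho_i(y)$ and $\rho_i(x)$
differ by a factor of at most $(1+2^{-b})^d\le1+1/(4d)$. Hence
$|\lambda_i|\,|\rho_i(y)-\rho_i(x)|\le|\gamma|/(4d)$.
\item Otherwise both numbers lie in $(0,2^{-E}]$. Hence
$|\lambda_i|\,|\rho_i(y)-\rho_i(x)|\le\Delta2^{-E}\le|\gamma|/(8d)$.
\end{itemize}
There are at most $d$ terms, so $g(y)/g_j(y)$ is within $|\gamma|/4$ of
$\gamma$. Therefore $g(y)$ has the sign of $g(x)$.
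\end{proof}

\section{Turning ASPMT into Clingcon Programs}\label{sec:upper}

\subsection{One Set of Constraints for All Boxes}

A clingcon program cannot create constraints. It can, however, switch given
constraints on by rules of the form~\eqref{switch}. The next lemma provides a
small set from which any box can be assembled in this way.

\begin{lemma}\label{lem:universal}
There is a set $\cU$ of $O((k+1)\,n\log n+nkV)$ constraints, each with at most
three numeric constants, such that the following holds. For every box there is
a subset of $\cU$ whose solutions over $D$, restricted to $f_1,\dots,f_n$, are
exactly the valuations in the box. The set and the subsets can be computed in
time $n^{O(1)}$ over $\R$, and $2^{O(k)}n^{O(1)}$ over $\Z$.
\end{lemma}

\begin{proof}
We describe $\cU$ together with the subset selected for a box with data
$g_j$, $r$, $R_j$. All constants other than the $f_i$ are new.

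{\em Sources.} Let $Q=1$ over $\R$, and $Q=(W^k)!$ over $\Z$. We always select
$y_0=Q$ and $y_i=Qf_i$ $(1\le i\le n)$, so that $y=Qx$. For each
$j=1,\dots,d$ we take a tuple $u^j$ of $k$ constants. The {\em sources} are
the $y_i$, the members of the $u^j$, constants equated to their negatives, and
a constant equated to $0$. For $h\in H$, the value $h(y,u^j)$ is a sum of $W$
sources.

{\em Routing.} Let $N=O((k+1)n)$ be a power of two that is at least the number
of sources and at least $d(k+1)W$. We build a network with $N$ inputs and $N$
outputs in which each output can be made a copy of any input. A Bene\v s
network~\cite{benes65} has $O(N\log N)$ switches with two inputs and two
outputs, and it realizes any permutation by a setting computable in polynomial
time. We use a constant for each wire and four equations for each switch, two
of which are selected.

Take two Bene\v s networks with a row of $N$ constants between them. Each
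constant in the row can be equated either to the corresponding output of the
first network or to its left neighbor. To realize a given list of requests,
sort it into blocks of equal requests. The first network sends each requested
input to the beginning of its block, the row copies it along the block, and
the second network undoes the sorting. This takes $O((k+1)\,n\log n)$
equations. As inputs we use the sources, padded with $0$.

{\em Forms.} For each $j$, fixed chains of additions define constants
$z^j_0,\dots,z^j_k$, each as the sum of $W$ outputs of its own. We also
include all equations $z^j_i=sy_0$ with $1\le i\le k$ and $|s|\le V$. Let
$g_j$ have the name $(h,B)$, with $B$ as in~\eqref{frame}. We route the
sources so that $z^j_0=h(y,u^j)$ and $z^j_i=h_i(y,u^j)$, and select
$z^j_i=s_iy_0$. These equations hold iff $u^j=u_B(y)$. Over $\Z$ this tuple is
integral, because $\delta_B$ divides $Q$. So every valuation $x$ extends
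uniquely to a solution of the equations selected so far, and in this solution
$z^j_0=Qg_j(x)$.

{\em Ranges.} We include $z^j_0>0$ and $z^j_0=0$, and select the former for
$j\le r$ and the latter for $j>r$. For each $j<d$ we include the following
constraints, which are used when $j<r$. The unbounded range is expressed by
$2^Ez^{j+1}_0\le z^j_0$. For a bounded range with parameters $\mu,e$, we first
compute $v=2^ez^{j+1}_0$ in $\lceil\log E\rceil$ steps. Step $l=0,1,\dots$
offers two equations, which multiply by $1$ and by $2^{2^l}$. We then compute
$t=\mu v$ by Horner's rule, in $b+1$ steps that offer $t'=2t$ and $t'=2t+v$.
Finally we select
\[
 t\le2^bz^j_0\qquad\text{and}\qquad 2^bz^j_0\le t+v .
\]
This takes $O(\log n)$ constraints for each $j$, and over $\Z$ all the
computed values are integers. The selected constraints say that $Qx$ lies in
the box, which is equivalent to saying that $x$ does.
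\end{proof}

\subsection{The Translation}

We can now state the first of our two main results.

\begin{thm}\label{thm:upper}
Let $F$ be a $K$-bounded sentence with $n$ numeric constants, at most
$k\le n$ of them non-plain. Then $F$ is represented by a one-way disjunctive
clingcon program over $D$ with the following bounds.
\begin{itemize}
\item[(a)] Over $\R$ it has $O((k+1)\,n\log n)$ constraints and can be
computed in time $|F|^{O(1)}$.
\item[(b)] Over $\Z$ it has $O((k+1)\,n\log n+2^{O(k)}n)$ constraints and can
be computed in time $2^{O(k)}|F|^{O(1)}$.
\end{itemize}
The constraints depend only on $D$, $K$, $n$ and $k$, and each contains at
most three numeric constants.
\end{thm}

\begin{proof}
We use the constraints of Lemma~\ref{lem:universal}. Over $\Z$ we add the
constraints $f_i=mq_{i,m}+\rho$ for $0\le\rho<m\le MW^k$, with new constants
$q_{i,m}$. Their total number is as stated. In this proof ``short'' and
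``efficiently'' refer to bounds polynomial in $|F|$ over $\R$, and polynomial
in $|F|$ and $2^k$ over $\Z$.

A {\em certificate} consists of a set $X$ of propositional constants of $F$, a
box, and a short rational valuation $a$. It {\em selects} the subset of $\cU$
for the box and, over $\Z$, the constraints that give each $f_i$ the residues
of $a_i$. It is {\em valid} if $a$ lies in the box, the box is uniform, and
$\langle a,X\rangle$ is a stable model of $F$.

We claim that $\langle x,X\rangle$ is a stable model iff $x$ extends to a
solution of the constraints selected by some valid certificate with the set
$X$. If $x$ extends to such a solution, then $T(x)=T(a)$ by
Lemma~\ref{lem:signs}, and $\langle x,X\rangle$ is stable by
Lemma~\ref{lem:types}. Conversely, let $\langle x,X\rangle$ be stable. By
Lemma~\ref{lem:box}, $x$ lies in a uniform box. Membership in this box,
together with the residues of $x$ over $\Z$, is a short solvable linear
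system. By (L1) it has a short solution $a$; this determines the length
allowed for $a$ in a certificate. By Lemmas~\ref{lem:signs}
and~\ref{lem:types}, $\langle a,X\rangle$ is stable. So we have a valid
certificate, and $x$ extends to a solution of the constraints that it selects.

If $a$ lies in a box that is not uniform, this is witnessed by the name of a
form $g\in\cG$ and by a point of the box at which $g$ has a sign different
from that of $g(a)$. By (L1) the point can be chosen short. Together with
Lemma~\ref{lem:types}, this shows that invalidity has short witnesses that can
be checked efficiently.

The Cook--Levin construction therefore efficiently yields a propositional
formula $\forall\mathbf q\,\psi(\mathbf p,\mathbf q)$, with $\psi$ in
disjunctive normal form, that has the following meaning. The list $\mathbf p$
consists of the propositional constants of $F$, the remaining bits of a
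certificate, and the atoms $\mi{on}_C$. The formula is true iff the
certificate is valid and the true atoms $\mi{on}_C$ are those of the selected
constraints.

Let $P$ be the saturation program of Eiter and Gottlob~\cite{eiter95} for this
formula. It has the rule $p\lor\bar p$ for each atom $p$ in
$\mathbf p\mathbf q$, the rules $q\ar\mi{sat}$ and $\bar q\ar\mi{sat}$ for
each $q$ in $\mathbf q$, a rule deriving $\mi{sat}$ from each disjunct of
$\psi$ (with $\bar p$ in place of $\neg p$), and the rule
$\bot\ar\no\mi{sat}$. Its answer sets, restricted to $\mathbf p$, are exactly
the models of $\forall\mathbf q\,\psi$. By the claim, $P$ together with the
rules~\eqref{switch} represents $F$. The program is one-way because $a$
extends to a solution of the selected constraints.
\end{proof}

For tight sentences, disjunction is not needed and the bound does not depend
on $k$.

\begin{cor}\label{cor:tight}
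Over $\R$ and over $\Z$, a tight $K$-bounded sentence with $n$ numeric
constants is represented by a one-way nondisjunctive clingcon program with
$O(n\log n)$ constraints. Its stable models are also the restrictions of the
models of a quantifier-free SMT formula with $O(n\log n)$ comparisons. Both
can be computed in polynomial time.
\end{cor}

\begin{proof}
The completion is $K$-bounded. Apply the construction to it, with no
intensional constants and $k=0$. Now $\cG=H$ has polynomial size, so
uniformity can be tested in polynomial time by (L1). Stability is just truth,
and can be tested by Lemma~\ref{lem:qe}. Hence a polynomial-size circuit with
inputs $\mathbf p$ can take the place of $\forall\mathbf q\,\psi$. The program
$P$ guesses the inputs by $p\ar\no\bar p$ and $\bar p\ar\no p$, evaluates the
gates by nondisjunctive rules, and requires the output to be true. For the SMT
formula, write the gates as equivalences, assert the output, and
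write~\eqref{switch} as $\mi{on}_C\rar C$.
\end{proof}

For instance, the requirement that all differences $f_i-f_j$ with $i<j$ be
distinct grounds to $\Theta(n^4)$ comparisons. By Corollary~\ref{cor:tight},
$O(n\log n)$ comparisons describe the same set of solutions.

If there are no value variables, polynomial-time elimination over the reals
needs no bound on the weights.

\begin{cor}\label{cor:ground}
For every variable-free sentence over $\R$, with arbitrary integer
coefficients written in binary, a one-way disjunctive clingcon program that
represents it can be computed in polynomial time.
\end{cor}

\begin{proof}
Compute the difference of the two sides of each comparison by a chain of new
intensional constants, defined by facts of the forms $z=1$, $z=z'+z''$ and
$z=z'-z''$. With repeated doubling, polynomially many facts suffice. Replace
the comparison by the corresponding comparison of the last constant with $0$.
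The facts determine the new constants from the old ones. After $^*$ is
applied, they determine the new members of $\vbC$ in the same way. In
particular, the new members of $\vbC$ differ from those of $\bC$ only if some
old member does. So the stable models are preserved up to the new constants.
The new sentence is $3$-bounded, and Theorem~\ref{thm:upper}(a) applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our second main result is that the numbers of constraints in
Theorem~\ref{thm:upper} are optimal, up to constant factors and the base of
the exponential.

\begin{thm}\label{thm:lower}
There is $\varepsilon>0$ such that, for each choice of $D$, all sufficiently
large $n$ and all $0\le k\le n$, there is a $4$-bounded sentence $F$ with the
following properties. It has size $n^{O(1)}$ and $n$ numeric constants, at
most $k$ of them intensional. Every clingcon program that represents it has at
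least
\begin{itemize}
\item[(a)] $\varepsilon\,(k+1)\,n\log n$ constraints if $D=\R$;
\item[(b)] $\varepsilon\,((k+1)\,n\log n+2^{k/3}n)$ constraints if $D=\Z$.
\end{itemize}
The sentence is in Clark normal form and is tight if $k=0$. In any case its
t-dependency graph has at most one cycle, a loop at a propositional constant.
The bounds hold even if the program has both real and integer auxiliary
constants. They also hold for the number of comparisons in any quantifier-free
linear SMT formula whose models restrict to the stable models of $F$.
\end{thm}

The proof rests on two lemmas. The first adapts the midpoint argument of
Lubin, Vielma and Zadik~\cite{lubin22}.

\begin{lemma}\label{lem:midpoint}
Consider a clingcon program or a quantifier-free formula with $m$ linear
constraints, over any number of real and integer constants. Let $S$ be the set
of valuations of $f_1,\dots,f_n$ in its answer sets or models, respectively.
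If $Y\subseteq S$ and no midpoint of two distinct members of $Y$ lies in $S$,
then $|Y|\le6^m2^n$.
\end{lemma}

\begin{proof}
Write each constraint as a comparison of an expression with $0$. Let $z$ be
the vector of values of all integer constants. Let $Lz$ list the contribution
of $z$ to each of the $m$ expressions, followed by the values of those $f_i$
that are of integer sort. The vectors $Lz$ form a lattice $\Lambda$ of rank at
most $m+n$.

For each member of $Y$ fix an answer set or model that extends it. Record the
signs of the $m$ expressions and the class of $Lz$ in $\Lambda/2\Lambda$.
There are at most $3^m2^{m+n}$ records. Suppose that two members, with vectors
$z$ and $z'$, have the same record. Then $(Lz+Lz')/2=Lz''$ for an integer
vector $z''$. Give the integer constants the values $z''$, and give the real
constants the averages of their two values. Each expression takes the average
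of two values of the same sign, so each constraint keeps its truth value. With
the propositional part of either member we obtain an answer set or model. Its
valuation is the midpoint of the two members, a contradiction.
\end{proof}

The second lemma shows that one loop gives the stability test the power of a
block of universal quantifiers.

\begin{lemma}\label{lem:loop}
Let $\varphi(a,u)$ be built by $\land$ and $\lor$ from comparisons of weight
at most $4$ in tuples $a$ and $u$ of numeric constants. There is a $4$-bounded
sentence $F_\varphi$ of polynomial size, with intensional constants $u$ and a
propositional $w$, whose stable models are the interpretations in which $w$ is
true, $u=0$, and $\varphi(a,v)$ is false for all tuples $v$ over $D$. It is in
Clark normal form, and the only cycle of its t-dependency graph is a loop at
$w$.
\end{lemma}

\begin{proof}
Write each equation as two inequalities. For an inequality $A$, let $\bar A$
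be the complementary inequality. Obtain $\varphi^w$ from $\varphi$ by
replacing each $A$ by $\{A\}\land(\bar A\rar w)$. Let $F_\varphi$ be
\[
 \big((\varphi^w\rar w)\rar w\big)\ \land\
 \bigwedge_i\forall y\,(w\land y=0\rar u_i=y)\ \land\ \neg\neg w .
\]
The edges of its graph go from $w$ and from each $u_i$ to $w$. Its models are
the interpretations with $w$ true and $u=0$. Fix such a model.

If $\widehat w$ is true, then $F_\varphi^*$ forces $\widehat u=0$, so
$\vbC<\bC$ fails. Suppose that $\widehat w$ is false. Then $\vbC<\bC$ holds,
and $F_\varphi^*$ is equivalent to $(\varphi^w)^*$. Furthermore, $\{A\}^*$ is
equivalent to $A(\widehat u)\lor\neg A(u)$, and $(\bar A\rar w)^*$ is
equivalent to $A(\widehat u)\lor A(u)$. Their conjunction is equivalent to
$A(\widehat u)$. Hence $(\varphi^w)^*$ is equivalent to
$\varphi(a,\widehat u)$, and the model is stable iff no $\widehat u$ satisfies
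this formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three sentences, each with a set $Y$ as in Lemma~\ref{lem:midpoint}.
That lemma then yields $m\ge(\log|Y|-n)/3$. If a sentence has fewer than $n$
numeric constants, we add unused non-intensional ones and give them the value
$0$ in $Y$.

\smallskip
{\em A tight sentence, over $\R$ or $\Z$.} Let $N=\lfloor n/2\rfloor$. With no
intensional constants, take
\[
 \neg\neg\Big(a_1=1\ \land\ \bigwedge_{i<N}a_{i+1}=a_i+1\ \land\
 \bigwedge_{i\le N}\bigvee_{j\le N}y_j=a_i\Big).
\]
In its models $(y_1,\dots,y_N)$ ranges over the permutations of $1,\dots,N$.
These vectors lie on a sphere, so none is the midpoint of two others. We get
$|Y|=N!$ and $m=\Omega(n\log n)$. This proves the theorem for all $k$ below
any fixed bound, so in the rest of the proof $k$ may be assumed large.

\smallskip
{\em The bound $\Omega(kn\log n)$, over $\R$ or $\Z$.} Let
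$N=\lfloor n/4\rfloor$ and $\ell=\lfloor k/12\rfloor$; then
$1\le\ell\le N/2$. The non-intensional constants are $a_1,\dots,a_N$ and
$y_1,\dots,y_N$. The tuple $u$ consists of $v_i,s_i,t_i$ for
$1\le i\le\ell$ and of primed copies of these. Thus there are
$2N+6\ell\le n$ numeric constants, and $6\ell\le k$ of them are intensional.
Let $\varphi$ say that
\begin{itemize}
\item each $v_i$ equals some $a_j$, and $v_i<v_j\lor v_j<v_i$ for $i\ne j$;
\item $s_1=v_1$ and $t_1=s_1$, and $s_i=s_{i-1}+v_i$ and $t_i=t_{i-1}+s_i$
for $i>1$;
\item the same holds for the primed constants;
\item $t_\ell<t'_\ell$, and $t_\ell+t'_\ell=2y_j$ for some $j$.
\end{itemize}
We use the sentence $F_\varphi$ and consider its valuations with
$a_j=(2\ell+1)^j$. The first two conditions give
$t_\ell=\sum_i(\ell-i+1)v_i$. Let $A$ be the set of the possible values of
$t_\ell$. In base $2\ell+1$, a member of $A$ has each of the digits
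$1,\dots,\ell$ exactly once among the positions $1,\dots,N$, and has zeros
elsewhere. Hence $|A|\ge(N/2)^\ell$. Adding two members of $A$ causes no
carries, and all their digit vectors lie on one sphere. As in Behrend's
construction~\cite{behrend46}, it follows that no member of $A$ is the
midpoint of two distinct members.

Let $Y$ consist of the valuations with these $a_j$, with $u=0$, and with all
$y_j\in A$. By Lemma~\ref{lem:loop}, they are valuations of stable models. At
the midpoint of two distinct members of $Y$, some $y_j$ is the average of two
distinct members of $A$. So this midpoint either has a value outside $D$ or
makes $\varphi$ satisfiable. In both cases it belongs to no stable model.
Finally, $\log|Y|\ge N\ell\log(N/2)$, and so $m=\Omega(kn\log n)$.

\smallskip
{\em The bound $\Omega(2^{k/3}n)$, over $\Z$.} Let $N=\lfloor n/2\rfloor$ and
$\ell=\lfloor k/2\rfloor-1$. The non-intensional constants are
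$y_1,\dots,y_N$, and $u=(q,t_1,\dots,t_\ell)$. Let $\varphi$ be
\[
 t_1=2q\ \land\
 \bigwedge_{i<\ell}(t_{i+1}=t_i\lor t_{i+1}=2t_i\lor t_{i+1}=2t_i-q)\ \land\
 \bigvee_{j\le N}t_\ell=y_j .
\]
By induction on $i$, the possible values of $t_i$ are $2q,3q,\dots,2^iq$. So a
model of $F_\varphi$ is stable iff no $y_j$ has a divisor between $2$ and
$2^\ell$.

For each way of assigning a sign to every odd prime $p\le2^\ell$, use the
Chinese remainder theorem to choose an odd integer that is congruent modulo
each such $p$ to $1$ or $-1$, according to its sign. Let $A$ be the set of
these integers. No member of $A$ has a divisor between $2$ and $2^\ell$. The
midpoint of two distinct members is an integer divisible by a prime at which
their signs differ. We can therefore take for $Y$ the valuations with $u=0$
and all $y_j\in A$. By Chebyshev's bound on the number of primes,
$\log|Y|=\Omega(N2^\ell/\ell)$. For large $k$ this gives
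$m=\Omega(2^{k/3}n)$.

\smallskip
Part (a) follows from the first two sentences. For part (b), take the sentence
that gives the largest bound.
\end{proof}

Together the two theorems also limit translations within ASPMT, even when
auxiliary constants are allowed.

\begin{cor}\label{cor:plain}
Let $F$ be the sentence of Theorem~\ref{thm:lower} for $k=n$. Suppose that
$F'$ is a tight or plain $K$-bounded sentence over $D$ whose stable models
restrict to exactly the stable models of $F$. Then $F'$ has $\Omega(n^2)$
numeric constants if $D=\R$, and $2^{\Omega(n)}$ if $D=\Z$.
\end{cor}

\begin{proof}
If $F'$ has $n'$ numeric constants, then Corollary~\ref{cor:tight}, or
Theorem~\ref{thm:upper} with $k=0$, gives a representation of $F$ with
$O(n'\log n')$ constraints. Compare this with Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparison with Other Work}\label{sec:comparison}

\subsection{Translations between Hybrid Languages}

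The system {\sc aspmt2smt}~\cite{bl14} removes value variables from a
completion by substitution. It requires tight, plain programs in which each
variable is fixed by an equation. Corollary~\ref{cor:tight} requires neither
plainness nor such equations, and Theorem~\ref{thm:upper} does not require
tightness. On the other hand, that system accepts nonlinear arithmetic, which
we do not treat. Bartholomew and Lee~\cite{bl19} ruled out modular,
signature-preserving translations into plain formulas.
Corollary~\ref{cor:plain} gives lower bounds for translations that need have
neither property.

Default values for constraint variables have been compiled into clingcon
programs under a different semantics, based on partial
valuations~\cite{cabalar16,fandinno26}. There a competing interpretation may
drop values but not change them, and propositional atoms can record which
values are dropped. Our treatment of plain constants in Lemma~\ref{lem:types}
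is of this kind. It does not apply to non-plain constants, whose competing
values matter.

Translations from loosely coupled programs into
SMT~\cite{lierler17,dhakal26} start from programs without intensional
functions. The lower bound of Lifschitz and Razborov~\cite{lifschitz06} for
translating ASP into propositional logic excludes auxiliary atoms and rests on
a complexity assumption. Theorem~\ref{thm:lower} needs neither restriction.

\subsection{Geometric Methods}

Meyer auf der Heide~\cite{meyer84} showed that polynomially many linear tests
can locate a point among exponentially many hyperplanes with small
coefficients. Fournier and Koiran~\cite{fournier00} showed that the tests can
be found with an NP oracle, and used this to transfer complexity questions
from the reals with addition and order to Boolean computation. Their work is
the closest precedent for the existence of some polynomial bound in
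Theorem~\ref{thm:upper}(a) and Corollary~\ref{cor:ground}. Kane, Lovett and
Moran~\cite{kane19} need only $O(n\log^2n)$ tests for forms of bounded weight;
see also~\cite{hopkins20}. These tests are chosen adaptively, whereas a
program must list all its constraints in advance and pays for making them
adjustable. Lemma~\ref{lem:box} leads to the optimal order because it uses
only $n+1$ forms.

Several of our tools come from elsewhere. Bases of maximal determinant are
known as Auerbach bases or barycentric spanners~\cite{awerbuch08}. The
separate treatment of very different magnitudes is in the spirit of Frank and
Tardos~\cite{frank87}. The routing network is a generalized connection
network~\cite{thompson78}, and Goemans~\cite{goemans15} used sorting networks
in a similar way to obtain small linear formulations. The divisibility formula
in Section~\ref{sec:lower} follows Haase's~\cite{haase14} use of such formulas
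for lower bounds in Presburger arithmetic. Combined with the midpoint
argument, it gives a bound that is independent of the time spent on the
translation, the number of rules, and the size of the coefficients.

\section{Conclusion}

For $K$-bounded sentences over linear arithmetic, we determined the number of
constraints needed to replace the integration of ASPMT by loose coupling.
Tight and plain sentences need $\Theta(n\log n)$ constraints in the worst
case. With $k$ non-plain constants this number grows linearly in $k$ over the
reals and exponentially in $k$ over the integers. So whether intensional
functions can be compiled away efficiently depends on the background theory.

Our translations move work into a large propositional program and use
coefficients with many digits, and we have not tested them in practice. The
corresponding bounds for nonlinear arithmetic, and for predicates with numeric
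arguments, remain open.

\end{document}
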